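# When is adaptation possible? The exact minimax limit of learning under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when labeled source data and unlabeled target data suffice for learning, uniformly over covariate distributions. Prior knowledge may be any joint constraint on the density ratio, the regression function and the comparator. The loss may be any bounded Lipschitz loss that is convex in a scalar prediction. We prove that the minimax excess risk converges to the value of an explicit game played at a single covariate. A new shattering condition gives finite-sample upper and lower bounds that match up to a polynomial. A second theorem gives the exact limit for evaluating risks, and attains it by tilting the loss with an auxiliary class of small entropy. Consequences include a complete criterion for noiseless binary classification under covariate shift with overlap, and a criterion for model selection without target labels. We also show that, under overlap, the offset condition behind target-induced loss tilting allows learning in the true target risk, even when that risk cannot be estimated.

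## 1 Introduction

A predictor trained on a source population often has to perform on a target population for which no labels are available. Under covariate shift, the two populations share a regression function $f^*$ and have different covariate densities $p$ and $q$. This assumption alone does not make adaptation possible, even when $q/p$ is bounded [RR97, BU12]. Every method therefore relies on further knowledge.

Importance weighting assumes that $q/p$ is simple, and imputation assumes that $f^*$ is simple. Doubly robust methods need one or the other. Target-induced loss tilting (TILT), due to Yamamoto and Wainwright [YW26], points to a different kind of assumption. Define

$$v_\lambda=\frac{p}{p+\lambda q},\qquad \mathcal E_Q(f)=\mathbb E_Q(f-f^*)^2,\qquad \mathcal E_\lambda(f)=\mathbb E_Q\big[v_\lambda(f-f^*)^2\big].$$

Their oracle inequality competes, in the risk $\mathcal E_\lambda$, with any $f$ whose optimal offset $b_f^*=-v_\lambda(f-f^*)$ belongs to an auxiliary class. This condition couples the weight, the regression function and the comparator. It can hold when neither $v_\lambda$ nor $f^*$ is learnable.

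This raises a general question: *which joint assumptions make adaptation possible, and how much risk remains when it is not?* We show that there is only one obstruction. The model may contain two arbitrarily large cubes of instances that generate the same data on average and call for different predictions. The limiting risk equals the cost of the worst such pair.

**Contributions.** Theorem 1 gives the limiting minimax excess risk of every model, with finite-sample bounds on both sides. Theorem 2 gives the corresponding limit for risk evaluation. It also gives a guarantee for predictors that must lie in a prescribed class. Section 4 works out the criterion for the offset model, for classification, for unions of models, and for a model with no structure beyond bounded weights.

**Organization.** Section 2 sets up the problem and Section 3 states the main results. Section 4 develops their consequences. The proofs are in the appendix.

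### 1.1 Related work

**Weighting and double robustness.** Minimax rates under covariate shift are known for kernel and Hölder classes [MPW23, Zam26]. Doubly robust methods cover misspecified predictors [KMI23, LM25], and recent work sharpens the nuisance error for related functionals [GYCF26, HS26]. These results need control of at least one nuisance function on its own.

**Combinatorial characterizations.** The closest work is that of Hu and Peale [HP23]. They characterize comparative learning and realizable multiaccuracy through sets shattered by two classes at once. Multiaccuracy, in turn, allows target means to be estimated [KKG+22]. Their theory concerns two classes that vary independently. Example 1 shows that no property of the separate classes can answer our question.

**Sources of the techniques.** Our lower bound follows the constructions in [RR97, BU12]; the main new claim is that such constructions are the only obstruction. The covering lemma adapts the halving argument of [AHHM21], with pattern counting as in [ABCH97] and multi-valued shattering as in [CP23]. We also use transductive prediction [HLW94], a leave-one-out argument from random convex programming [CC05], and an information comparison in the spirit of [RV16]. The one-point game resembles the value of partial monitoring [Rus99] and the decision-estimation coefficient [FKQR21]. The duality step in Theorem 2 is related to [PW19].

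## 2 Problem formulation

### 2.1 Shift models

Consider $N$ independent draws, each taken from the target with probability $\lambda/(1+\lambda)$ and otherwise from the source. The covariate $X$ has law $\mu=(P+\lambda Q)/(1+\lambda)$, and it comes from the source with conditional probability $v_\lambda(X)$. Source labels lie in $[0,1]$. We may take them to be binary, since replacing $Y$ by a Bernoulli$(Y)$ variable preserves $f^*$.

Given a comparator $f$, the *state* at $x$ is $z=(v,g,f)=(v_\lambda(x),f^*(x),f(x))$. The observation $O\in\{\text{target},0,1\}$ has law

$$\pi(z)=\big(1-v,\ v(1-g),\ vg\big).$$

Three natural losses for a prediction $a\in[0,1]$ are

$$\ell_Q=(1-v)\{(a-g)^2-(f-g)^2\},\qquad \ell_\lambda=v\,\ell_Q,\qquad \ell_{01}=(1-v)(a-f)(1-2g).$$

Up to the factor $\lambda/(1+\lambda)$, their means under $\mu$ are the excess over $f$ in $\mathcal E_Q$, in $\mathcal E_\lambda$, and in target classification error. In the last case, $a$ is the probability of predicting 1.

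Our theorems need only the following **standing conditions**.

- The state space $\mathcal Z\subset[0,1]^r$ is compact and carries the sup norm.
- The map $\pi$ from $\mathcal Z$ to the probability simplex $\Delta_k$ is Lipschitz.
- The loss $\ell:[0,1]\times\mathcal Z\to[-1,1]$ is Lipschitz, and convex in its first argument.

Constants $C$ depend only on $r$, $k$ and the Lipschitz constants. Adding the target regression function as a further coordinate of the state covers label shift and posterior drift as well.

A *model* is any nonempty class $\mathcal H$ of maps $h:\mathcal X\to\mathcal Z$. We observe i.i.d. pairs $(X_i,O_i)_{i\le N}$ with $X_i\sim\mu$ and $O_i\mid X_i\sim\pi(h(X_i))$. The minimax excess risk is

$$\mathfrak R_N(\mathcal H)=\inf_{\hat f}\ \sup_{\mu}\ \sup_{h\in\mathcal H}\ \mathbb E\,\ell\big(\hat f(X),h(X)\big).$$

Here $\hat f:\mathcal X\to[0,1]$ may be randomized, and $X\sim\mu$ is a fresh draw. We call $\mathcal H$ *learnable* if $\lim_N\mathfrak R_N\le0$. We assume that the finite set of rounded restrictions of $\mathcal H$ to a sample depends measurably on the sample. This is automatic for countable $\mathcal X$ or $\mathcal H$.

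The supremum over $\mu$ includes the proportion $\lambda$. Our upper bounds also apply to a fixed $\lambda$ with $n$ source and $m$ target samples. Such samples simulate $N=\lfloor\frac{1+\lambda}{2\lambda}\min\{\lambda n,m\}\rfloor$ pooled draws, except with probability $e^{-n/6}+e^{-m/6}$.

### 2.2 Twins

For a finitely supported law $\nu$ on $\mathcal Z$, write $\pi\nu$ and $\ell(a,\nu)$ for the means of $\pi$ and $\ell(a,\cdot)$.

**Definition.** Pairs of finitely supported laws $(\nu_i^+,\nu_i^-)_{i\le d}$ are *$\delta$-shattered* by $\mathcal H$ if there are points $x_1,\dots,x_d$, not necessarily distinct, with the following property. For every

$$(z_i)_{i\le d}\in\prod_{i}\operatorname{supp}\nu_i^+\ \cup\ \prod_{i}\operatorname{supp}\nu_i^-,$$

some $h\in\mathcal H$ satisfies $\max_i\|h(x_i)-z_i\|\le\delta$. A pair $(\nu^+,\nu^-)$ is *persistent* if $d$ copies of it are $\delta$-shattered for every $d$ and every $\delta>0$. A *twin* is a persistent pair with $\pi\nu^+=\pi\nu^-$.

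**Example 1.** Fix $0<v^1<v^0<1$ and put $w^j=(1-v^j)/v^j$. Let $\nu^+$ be supported on $(v^1,1,1)$ and $(v^0,0,1)$. Let $\nu^-$ be supported on $(v^1,0,0)$ and $(v^0,1,0)$. Give each state mass $c/v$, where $c$ normalizes. Then

$$\pi\nu^\pm=c\,(w^0+w^1,1,1),\qquad \ell_{01}(a,\nu^+)=c(w^1-w^0)(1-a),\qquad \ell_{01}(a,\nu^-)=c(w^1-w^0)\,a .$$

On an infinite domain, let $\mathcal H^\pm$ contain all maps that take the two values of $(v,g)$ used by $\nu^\pm$, with comparator $f\equiv0$ or $f\equiv1$. By Theorem 1 below, $\mathcal H^+\cup\mathcal H^-$ is not learnable. Each of $\mathcal H^+$ and $\mathcal H^-$ is learnable, because within either model $\pi\nu$ determines the law of $(v,g)$. Yet all three models have the same weight class, the same regression class and the same comparator class.

For finite samples we need a softer notion. Let $H^2(\rho,\rho')=\sum_o(\sqrt{\rho_o}-\sqrt{\rho'_o})^2$, and define

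$$\operatorname{score}_\Lambda(\nu^+,\nu^-)=\max_{\bar\pi\in\Delta_k}\ \min_{a\in[0,1]}\ \max_\pm\big\{\ell(a,\nu^\pm)-\Lambda H^2(\pi\nu^\pm,\bar\pi)\big\}\in[-1,1].$$

Let $V_\delta(d,\Lambda)$ be the supremum of $\min_{i\le d}\operatorname{score}_\Lambda(\nu_i^+,\nu_i^-)$ over all $\delta$-shattered sequences of length $d$.

## 3 Learning-theoretic guarantees

**The minimax excess risk.** Our main result holds for every model.

> **Theorem 1 (Exact limit and finite-sample bounds).** Under the standing conditions,
> $$\lim_{N\to\infty}\mathfrak R_N(\mathcal H)=V^*(\mathcal H):=\max_{\text{twins }(\nu^+,\nu^-)}\ \min_{a\in[0,1]}\ \max_\pm\ \ell(a,\nu^\pm).\tag{1}$$
> Moreover, for all $N\ge2$, $d\ge1$, $\Lambda\ge1$ and $\delta\in(0,1]$,
> $$V_\delta(d,\Lambda)-C\Big(\frac N{\sqrt d}+\frac N\Lambda+N\delta\Big)\ \le\ \mathfrak R_N\ \le\ V_\delta(d,\Lambda)+C\Big(\frac{\Lambda^2d\log^2(N/\delta)}{N}\Big)^{1/3}.\tag{2}$$

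The proof is in Appendix B. We make three remarks.

- Let $\mathsf D(\gamma)$ be the least $d$ with $V_{1/d}(d,d)\le\gamma$. By (2), risk $\gamma+\epsilon$ is attainable with $\tilde O(\mathsf D(\gamma)^3/\epsilon^3)$ samples. Risk $\gamma-\epsilon$ requires order $\epsilon\sqrt{\mathsf D(\gamma)-1}$ samples. A model is learnable exactly when $\mathsf D(\gamma)$ is finite for all $\gamma>0$.
- For fixed $\Lambda$ and $\delta$, the upper bound needs $\tilde O(d)$ samples. The usual lower bound for VC classes shows that linear dependence on $d$ is necessary.
- The square root in the lower bound is also necessary. In Example 1, take $\mathcal X=\{1,\dots,d\}$ and $\mathcal H=(\operatorname{supp}\nu^+)^d\cup(\operatorname{supp}\nu^-)^d$. Under any $\mu$, a batch of $\lceil3\sqrt d\rceil$ draws repeats a point with probability at least $1/2$. Two observations at one point give a bounded unbiased estimate of $\{1-v-\frac{w^0+w^1}2v\}\,v(2g-1)$. The sign of this quantity identifies the cube, so $O(\sqrt d\log(1/\epsilon))$ samples give risk $\epsilon$.

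**Auxiliary classes and prescribed predictors.** The predictor in Theorem 1 is unrestricted. Suppose now that it must lie in a class $\mathcal F$ of $[0,1]$-valued functions. Let $\psi:[0,1]\times\mathcal Z\to[-1,1]$ be Lipschitz, and not necessarily convex. Put $L(f)=\mathbb E\,\psi(f(X),h(X))$. Define $G_\delta(d,\Lambda)$ in the same way as $V_\delta(d,\Lambda)$, with the score replaced by

$$\operatorname{gap}_\Lambda(\nu^+,\nu^-)=\max_a\{\psi(a,\nu^+)-\psi(a,\nu^-)\}-\Lambda\|\pi\nu^+-\pi\nu^-\|_1 .$$

Let $G^*$ be the maximum of $\psi(a,\nu^+)-\psi(a,\nu^-)$ over all $a$ and all twins.

Let $\mathcal N(\epsilon)$ be the largest $\epsilon$-covering number of $\mathcal F$ in the sup norm on $N$ points. We say that a class has *finite dimension* if its fat-shattering dimension is finite at every scale. For such a class and fixed $\epsilon$, we have $\log\mathcal N(\epsilon)=O(\log^2N)$ [ABCH97].

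> **Theorem 2 (An optimal auxiliary class).** Let $N\ge2$, $d\le N$, $\Lambda\ge1$, $\delta\in(0,1]$ and $\epsilon>0$. Put $G=G_\delta(d,\Lambda)$ and $B=\log\mathcal N(\epsilon)+Cd\log^2(N/\delta)$. The covariates determine a class $\mathcal B\subset([-\Lambda,\Lambda]^k)^N$ with $\log|\mathcal B|\le B$ such that the tilted objective
> $$\hat L(f)=\sup_{h'\in\mathcal H}\ \min_{b\in\mathcal B}\ \frac1N\sum_{i=1}^N\Big\{\psi\big(f(X_i),h'(X_i)\big)+b_i(O_i)-\big\langle b_i,\pi(h'(X_i))\big\rangle\Big\}-\frac G2$$
> satisfies, for every $\mu$ and every $h\in\mathcal H$,
> $$\mathbb E\sup_{f\in\mathcal F}|\hat L(f)-L(f)|\le\frac G2+C\Lambda\sqrt{\frac BN}+C\epsilon.\tag{3}$$
> If $\mathcal F$ has finite dimension and contains the constants, then the minimax value of the left side, over all estimators, converges to $G^*/2$.

The proof is in Appendix C. A minimizer of $\hat L$ over $\mathcal F$ has expected excess risk at most twice the right side of (3).

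TILT rests on the pointwise inequality $v(1-v)(a-g)^2\le v(a+b-g)^2+(1-v)b^2$. Up to a term free of $(a,b)$, its right side is linear in $\pi(z)$. Theorem 2 builds pointwise linear bounds of this kind for every model. Whenever any method can evaluate the risk, an auxiliary class of small entropy can do so.

## 4 Consequences for covariate shift

All four corollaries are proved in Appendix D.

**The offset model.** The oracle inequality of [YW26] concerns the surrogate $\mathcal E_\lambda$. The same structural condition suffices for the true target risk, with leading constant one.

> **Corollary 1.**
> (a) Let $\mathcal F$ and $\mathcal B$ be function classes of finite dimension, and fix $\lambda>0$ and $v_0>0$. Some learner satisfies
> $$\mathbb E\,\mathcal E_Q(\hat f)\le\inf\{\mathcal E_Q(f):f\in\mathcal F,\ b_f^*\in\mathcal B\}+o(1),$$
> uniformly over all instances with $v_\lambda\ge v_0$.
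>
> (b) Suppose also that $\mathcal X$ is infinite, $v_0\le1/4$, $0\in\mathcal F$ and $1/4\in\mathcal B$. Then $G^*>0$ for $\psi=(1-v)(a-g)^2$, so the target risk cannot be evaluated in this model.
>
> (c) Let $v_\lambda$ range over a convex class $\mathcal V$, and let $f^*$ range independently over any nonempty class. Take $\psi=v(1-v)(a^2-2ag)$, which corresponds to differences of $\mathcal E_\lambda$. Then $G^*=0$ if and only if $\mathcal V$ has finite dimension.

Parts (a) and (b) show that adaptation can succeed where validation fails. Part (c) shows that, over a convex weight class, validating the TILT risk requires the weight itself to be learnable.

**Classification.** Let the labeling $f^*\in\mathcal G$, the weight $v_\lambda\in\mathcal V$ and the comparator $f\in\mathcal F$ vary independently. Suppose that $\mathcal G$ and $\mathcal F$ are binary, and that $\mathcal V$ takes values in $[v_0,1-v_0]$ for some $v_0>0$.

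> **Corollary 2.** This model is learnable under $\ell_{01}$ if and only if both of the following hold.
> 1. The sets shattered by both $\mathcal G$ and $\mathcal F$ have bounded size.
> 2. For each $\beta>0$, there is a bound on the size of sets that are shattered by $\mathcal G$, are fat-shattered by $\mathcal V$ with margin $\beta$, and lie in the disagreement region of two members of $\mathcal F$.

The first condition is that of [HP23]. The second is exactly what the shift adds.

**Model selection.** Example 1 shows that two learnable models can have an unlearnable union. No obstruction involves more than two models.

> **Corollary 3.** For finitely many models, $V^*(\bigcup_j\mathcal H_j)=\max_{j,j'}V^*(\mathcal H_j\cup\mathcal H_{j'})$. Hence one can adapt to a list of models without target labels if and only if one can adapt to every two of them.

**The price of an unknown shift.** Formula (1) also yields exact constants.

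> **Corollary 4.** Let $\mathcal X$ be infinite, and let $\mathcal F$ have finite dimension and contain the constants. Assume only that $w_0\le\lambda q/p\le w_1$, where $0<w_0\le w_1<\infty$. Under $\ell_Q$,
> $$\lim_{N\to\infty}\mathfrak R_N=\frac{(w_1-w_0)^2}{4(w_0+w_1)(2+w_0+w_1)}.$$

## 5 Discussion

The limiting risk of distribution-free adaptation is determined by a finite-dimensional game. The model enters only through the pairs of finite sets that it can shatter.

Several questions remain open. The learners are finite procedures, but they are not computationally efficient. We do not claim that the cube root in (2) is optimal, and particular models admit faster rates. Theorem 1 uses scalar predictions, so multiclass losses need a further argument. For a prescribed class $\mathcal F$, Theorem 2 characterizes evaluation but gives only a sufficient condition for learning. Finally, restrictions on $\mu$ can make adaptation easier, and our lower bounds do not cover them.

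---

## A Combinatorial and compactness tools

### A.1 A covering lemma

> **Lemma 1.** Let $\Sigma$ be a finite alphabet with at least two letters, and let $\mathcal A\subset\Sigma^n$. Declare some nonempty subsets of $\Sigma$, each of size at most $K$, to be *forbidden*, where $K\ge2$. Suppose that no projection of $\mathcal A$ onto $d$ coordinates contains a product of $d$ forbidden sets. Then $\mathcal A$ is covered by at most $\exp\{CK^2d\log^2(n|\Sigma|)\}$ boxes $Y_1\times\dots\times Y_n$, in each of which fewer than $d$ sides contain a forbidden set.

*Proof.* A *pattern* is a set $S$ of coordinates together with forbidden sets $(F_i)_{i\in S}$, each of size at least two. For $\mathcal A'\subset\mathcal A$, let $W(\mathcal A')$ count the patterns with $\prod_{i\in S}F_i\subset\mathcal A'|_S$. The empty pattern counts when $\mathcal A'$ is nonempty. In that case

$$1\le W(\mathcal A')\le(n|\Sigma|^K)^d .$$

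Write $\mathcal A'_{i,\sigma}=\{y\in\mathcal A':y_i=\sigma\}$. We claim that every forbidden $F$ with $|F|\ge2$ satisfies

$$\sum_{\sigma\in F}W(\mathcal A'_{i,\sigma})\le(|F|-1)\,W(\mathcal A').\tag{4}$$

A pattern counted on the left does not involve $i$, and it is counted by $W(\mathcal A')$. If it appears in all $|F|$ terms, then its extension by $(i,F)$ is also counted by $W(\mathcal A')$. Since $|F|\le2(|F|-1)$, this proves (4).

Call $\sigma$ *heavy at $i$* if $W(\mathcal A'_{i,\sigma})>(1-1/K)W(\mathcal A')$. By (4), the heavy letters at $i$ contain no forbidden set of size at least two.

We encode $y\in\mathcal A$ in two stages.

1. Record every $(i,y_i)$ for which $\{y_i\}$ is forbidden. There are fewer than $d$ of these.
2. Start from $\mathcal A'=\mathcal A$. While some $y_i$ is not heavy, record the first such $(i,y_i)$ and replace $\mathcal A'$ by $\mathcal A'_{i,y_i}$.

Each step of the second stage multiplies $W$ by at most $1-1/K$, and $y$ remains in $\mathcal A'$. So this stage has at most $Kd\log(n|\Sigma|^K)$ steps.

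At coordinates recorded in the first stage, put $Y_i=\{y_i\}$. Elsewhere, let $Y_i$ consist of the final heavy letters that are not forbidden singletons. This box contains $y$ and has the required property. It is determined by the two records, and counting the possible records gives the bound. ∎

### A.2 Covering pairs of instances

Put $K=k+3$. We first note that laws can be thinned.

**Small supports.** Any pair $(\nu^+,\nu^-)$ can be replaced by a pair with at most $K$ atoms each, taken from the original supports, without lowering its score. To see this, fix an optimal $\bar\pi$ and a minimizer $a$. By Carathéodory's theorem, $K$ atoms suffice to preserve $\pi\nu^\pm$, the value $\ell(a,\nu^\pm)$, and its one-sided derivatives at $a$. By convexity, $a$ remains a minimizer with the same value. The same holds for the gap: preserve $\pi\nu^\pm$ and $\psi(a,\nu^\pm)$ at a maximizing $a$.

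Fix $n\le N+1$ covariates. Round states to a $\min\{\delta,N^{-2}\}$-net $\Sigma\subset\mathcal Z$ with $\log|\Sigma|\le C\log(N/\delta)$. Let $\mathcal A\subset\Sigma^n$ be the set of rounded restrictions of $\mathcal H$ to these covariates. Say that $Z,Z'\subset\Sigma$ *conflict* if they support laws $\nu,\nu'$ with $\operatorname{score}_\Lambda(\nu,\nu')>V_\delta(d,\Lambda)$.

> **Lemma 2.** Let $D=Cd\log^2(N/\delta)$. To each ordered pair $(h,h')\in\mathcal A^2$ one can assign a *certificate* $(Z_i,Z_i')_{i\le n}$, from a family of size at most $e^D$, such that:
> - $h(i)\in Z_i$ and $h'(i)\in Z'_i$ for all $i$;
> - $Z_i$ and $Z_i'$ conflict for fewer than $d$ indices $i$.
>
> The same holds when conflict is defined by $\operatorname{gap}_\Lambda>G_\delta(d,\Lambda)$.

*Proof.* Apply Lemma 1 to $\mathcal A^2\subset(\Sigma^2)^n$. Forbid the subsets of $\Sigma^2$ of size at most $2K$ whose two projections conflict. A product of $d$ forbidden sets in a projection of $\mathcal A^2$ would give a $\delta$-shattered sequence with all scores above $V_\delta(d,\Lambda)$, which is impossible.

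By the small-support property, every subset of $\Sigma^2$ with conflicting projections contains a forbidden set. So we may take as certificate the projections of the sides of a box containing $(h,h')$. The argument for the gap is identical. ∎

### A.3 Reduction to one covariate

> **Lemma 3.** We have $\inf_{\delta,d,\Lambda}V_\delta(d,\Lambda)=V^*$ and $\inf_{\delta,d,\Lambda}G_\delta(d,\Lambda)=G^*$. The maxima defining $V^*$ and $G^*$ are attained.

*Proof.* Let $\gamma\ge-1$ be the first infimum. Repeating a twin $d$ times shows that its value is at most $\gamma$. It remains to find a twin with value at least $\gamma$.

Describe a pair with small supports by its atoms and masses, repeating atoms if necessary. These descriptions lie in the compact set $(\mathcal Z^K\times\Delta_K)^2$. For each integer $j$, there are arbitrarily long $1/j$-shattered sequences of such pairs with $\operatorname{score}_j\ge\gamma-1/j$. By the pigeonhole principle, one of them contains $j$ pairs whose descriptions are within $1/j$ of each other. Let $\xi_j$ be one of these pairs, and let $(\nu^+,\nu^-)$ be a limit point of $(\xi_j)$.

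The limit is persistent by construction. The score is continuous in the description and nonincreasing in $\Lambda$. Hence $\operatorname{score}_\Lambda(\nu^+,\nu^-)\ge\gamma$ for every $\Lambda$.

If $\pi\nu^+=\pi\nu^-$, we are done. Otherwise, take $\Lambda$ so large that, for every $\bar\pi$, one of the two penalties exceeds 2. At an optimal $\bar\pi$, the corresponding term is below $-1$ for all $a$. The other law $\nu$ must then satisfy $\min_a\ell(a,\nu)\ge\gamma$, and $(\nu,\nu)$ is the required twin.

For the gap, the infimum is nonnegative. The same argument gives a persistent pair whose gap is at least this infimum for every $\Lambda$. This forces $\pi\nu^+=\pi\nu^-$. ∎

## B Proof of Theorem 1

**Roadmap.** Formula (1) follows from (2) and Lemma 3, so it suffices to prove (2). For the upper bound, we reduce to a finite Bayesian problem and draw several instances from the posterior. Their certificates give a prediction that suits nearly all of them. By symmetry it usually suits the true instance too. An entropy argument then controls the Hellinger penalty.

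### B.1 Upper bound

Put $\gamma=V_\delta(d,\Lambda)$ and $\varepsilon=(\Lambda^2D/N)^{1/3}$. We may assume that $\varepsilon$ is below a small constant. Set

$$M=\lceil1/\varepsilon\rceil,\qquad \kappa=(2M+1)D,\qquad s=\lceil\sqrt{\kappa N}\rceil .$$

Then $\kappa/N\le C\varepsilon^2/\Lambda^2$, and in particular $s\le N/2$.

**Step 1: A finite game.** Fix $N+1$ covariates, and let $\mathcal A$ be as in Section A.2. Nature chooses $h\in\mathcal A$. Let $J_1,\dots,J_{N+1}$ be a uniformly random ordering of the indices, and draw independent observations $O_u\sim\pi(h(J_u))$. Write $\mathcal D_t=(J_u,O_u)_{u\le t}$. The learner sees $\mathcal D_N$ and $J_{N+1}$, predicts $a$, and pays $\ell(a,h(J_{N+1}))$.

Suppose that this game always has value at most $\gamma+C\varepsilon$. To predict at $x$, randomly permute $(X_1,\dots,X_N,x)$ and play an optimal strategy for the resulting design. For a fresh point $x=X$, the ordering is uniform given the design. Rounding changes the law of the observations by at most $C/N$ in total variation, and the loss by at most $C/N^2$. This gives the upper bound in (2).

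Strategies form a finite-dimensional cube, and the expected loss is convex and continuous on it. By the minimax theorem, it suffices to bound the Bayes risk of each prior on $\mathcal A$. By convexity, we may use a randomized rule. Fix a prior, and call the true instance $h_0$.

**Step 2: A time at which short advice says little.** Let $\operatorname{Ent}$ denote Shannon entropy, and put

$$e(t)=\operatorname{Ent}(O_{t+1}\mid J_{t+1},\mathcal D_t)\in[0,\log k].$$

The pairs $(J_u,O_u)$ are exchangeable, so $e$ is nonincreasing. Telescoping over multiples of $s$ gives a time $t$, depending only on the prior, with

$$t+s\le N/2,\qquad e(t)-e(t+s)\le4s\log k/N.$$

Our rule uses only $\mathcal D_t$. By exchangeability, we may evaluate it at $J=J_{t+1}$.

Given $\mathcal D_t$, draw $R=(h_1,\dots,h_M)$ i.i.d. from the posterior, independently of everything else. Let $T$ list the certificates of the ordered pairs $(h_j,h_{j'})$ with $j=0$ or $j'=0$. There are $2M+1$ such pairs, so $T$ takes at most $e^\kappa$ values.

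Let $\mathbf J$ and $\mathbf O$ denote the indices and observations at times $t+1,\dots,t+s$. Then

$$\begin{aligned}
s\operatorname{Ent}(O_{t+1}\mid J,\mathcal D_t,R,T)&\ge\operatorname{Ent}(\mathbf O\mid\mathbf J,\mathcal D_t,R,T)\\
&\ge\operatorname{Ent}(\mathbf O\mid\mathbf J,\mathcal D_t)-\kappa\\
&=\sum_{u=0}^{s-1}e(t+u)-\kappa\ \ge\ s\,e(t+s)-\kappa .
\end{aligned}$$

The first line uses subadditivity and the symmetry of these $s$ times. The second uses the bound on the range of $T$, and the independence of $R$ from $(\mathbf J,\mathbf O)$ given $\mathcal D_t$. The third is the chain rule.

Let $\bar\pi$ be the law of $O_{t+1}$ given $(J,\mathcal D_t)$. Let $\nu$ be the law of $h_0(J)$ given $\mathscr G=\sigma(J,\mathcal D_t,R,T)$. Then $\pi\nu$ is the law of $O_{t+1}$ given $\mathscr G$. Since $H^2\le\mathrm{KL}$,

$$\mathbb E\,H^2(\pi\nu,\bar\pi)\le e(t)-\operatorname{Ent}(O_{t+1}\mid\mathscr G)\le e(t)-e(t+s)+\frac\kappa s\le C\sqrt{\frac\kappa N}\le\frac{C\varepsilon}\Lambda.\tag{5}$$

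**Step 3: The prediction.** For a law $\rho$ on $\Sigma$, define the closed interval

$$I(\rho)=\{a\in[0,1]:\ell(a,\rho)\le\gamma+\Lambda H^2(\pi\rho,\bar\pi)\}.$$

If $Z$ and $Z'$ do not conflict, then $I(\rho)\cap I(\rho')\ne\emptyset$ for all laws $\rho$ on $Z$ and $\rho'$ on $Z'$.

Say that an ordered pair $(j,j')$ *clashes* if the certificate of $(h_j,h_{j'})$ conflicts at coordinate $J$. We allow $j=j'$. For $U\subset\{0,\dots,M\}$ and $j\in U$, make two definitions.

- The index $j$ is *$U$-regular* if it belongs to no clashing pair within $U$.
- The set $Z_j^U$ is the intersection of all the sets that the certificates within $U$ assign to index $j$ at coordinate $J$. It contains $h_j(J)$.

If $j$ and $j'$ are $U$-regular, possibly equal, then $Z_j^U$ and $Z_{j'}^U$ do not conflict. Consider all intervals $I(\rho)$ with $\rho$ supported on $Z_j^U$ for some $U$-regular $j$. They intersect pairwise, so they have a common point. Let $a^U$ be the smallest one, or 0 if there is no $U$-regular index.

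Let $U_0=\{0,\dots,M\}$ and $a_j=a^{U_0\setminus\{j\}}$. The learner predicts $a_0$, which depends only on $(J,\mathcal D_t,R)$.

**Step 4: Leave one out.** Call an index *regular* if it is $U_0$-regular. Let $I_j$ be the intersection of $I(\rho)$ over all laws $\rho$ on $Z_j^{U_0}$. Deleting an index preserves the regularity of the others and can only enlarge their sets. Therefore

$$a_j\in I_{j'}\quad\text{whenever $j'$ is regular and }j'\ne j.$$

It follows that at most two regular indices have $a_j\notin I_j$. Indeed, suppose there were three, with $a_{j_1}\le a_{j_2}\le a_{j_3}$. The interval $I_{j_2}$ contains $a_{j_1}$ and $a_{j_3}$, so it contains $a_{j_2}$, a contradiction.

Given $(J,\mathcal D_t)$, the instances $h_0,\dots,h_M$ are i.i.d. Hence

$$\mathbb P(0\text{ is regular and }a_0\notin I_0)\le\frac2{M+1}.$$

Given $\mathcal D_t$ and all the instances, $J$ is uniform on at least $N/2$ indices. By Lemma 2, index 0 fails to be regular with probability at most $2(2M+1)d/N$. Altogether, $\mathbb P(a_0\notin I_0)\le C\varepsilon$.

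**Step 5: Conclusion.** The prediction $a_0$, the set $Z_0^{U_0}$ and the interval $I_0$ are $\mathscr G$-measurable. The law $\nu$ is supported on $Z_0^{U_0}$, so $a_0\in I_0$ implies $a_0\in I(\nu)$. In all cases $\ell\le\gamma+2$. Using (5),

$$\mathbb E\,\ell(a_0,h_0(J))=\mathbb E\,\ell(a_0,\nu)\le\gamma+\Lambda\,\mathbb EH^2(\pi\nu,\bar\pi)+2\,\mathbb P(a_0\notin I_0)\le\gamma+C\varepsilon.\qquad∎$$

### B.2 Lower bound

We may assume that $\sqrt d\ge2N$. Take a $\delta$-shattered sequence whose scores are all at least $\gamma\ge-1$. Let $x_i$ be its points and $\bar\pi_i$ its optimal references. Put

$$F_i^\pm(a)=\ell(a,\nu_i^\pm)-\Lambda H^2(\pi\nu_i^\pm,\bar\pi_i)\le1 .$$

By the minimax theorem, there are $\theta_i\in[0,1]$ with $\theta_iF_i^+(a)+(1-\theta_i)F_i^-(a)\ge\gamma$ for all $a$.

Let $\eta=1/\lfloor\sqrt d/N\rfloor$. Some interval $[j\eta,(j+1)\eta]\subset[0,1]$ contains $\theta_i$ for a set $S$ of at least $\eta d\ge N\sqrt d$ indices. Put $\theta^+=j\eta$ and $\theta^-=1-(j+1)\eta$. Then $\theta^++\theta^-=1-\eta$, and

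$$\sum_\pm\theta^\pm\big(1-F_i^\pm(a)\big)\le1-\gamma\qquad\text{for all }i\in S,\ a\in[0,1].\tag{6}$$

Let $\mu$ be the law of $x_I$ for $I$ uniform on $S$. For each sign, draw $z_i\sim\nu_i^\pm$ independently, and choose $h\in\mathcal H$ within $\delta$ of these states. We modify this experiment in three steps.

1. Replace $h(x_i)$ by $z_i$. The expected loss changes by at most $CN\delta$.
2. Draw a fresh state for each training point and for the test point. The two experiments can be coupled to agree unless an index repeats. This has probability at most $N^2/|S|\le N/\sqrt d$.
3. Draw each training observation from $\bar\pi_I$ in place of $\pi\nu_I^\pm$. Let $\Delta$ be the average of $H^2(\pi\nu_i^\pm,\bar\pi_i)$ over $S$. The law of the sample changes in $\ell_1$ norm by at most $2\sqrt{N\Delta}\le\Lambda\Delta+N/\Lambda$.

After these changes, the training sample has the same law under both signs. Let $\bar F^\pm$ be the expectation of $F_I^\pm(\hat f(x_I))$ under this law, for a fresh index $I$. The worst-case risk of $\hat f$ is at least

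$$\max_\pm\bar F^\pm-C\big(N\delta+N/\sqrt d+N/\Lambda\big).$$

By (6), one of the signs satisfies $1-\bar F^\pm\le(1-\gamma)/(1-\eta)\le1-\gamma+4\eta$. Since $\eta\le2N/\sqrt d$, taking the supremum over shattered sequences finishes the proof. ∎

## C Proof of Theorem 2

**The auxiliary class.** Apply the gap version of Lemma 2 to $X_1,\dots,X_N$. Suppose that $Z$ and $Z'$ do not conflict, and fix $a$. Then

$$\max_{\nu,\nu'}\ \min_{\|b\|_\infty\le\Lambda}\big\{\psi(a,\nu)-\psi(a,\nu')-\langle b,\pi\nu-\pi\nu'\rangle\big\}\le G,$$

where $\nu$ and $\nu'$ range over laws on $Z$ and $Z'$. By the minimax theorem, some $b\in[-\Lambda,\Lambda]^k$ satisfies

$$\psi(a,z)-\langle b,\pi(z)\rangle\le\psi(a,z')-\langle b,\pi(z')\rangle+G\qquad\text{for all }z\in Z,\ z'\in Z'.\tag{7}$$

Take an $\epsilon$-net of $\mathcal F$ on the sample. For each net element $f$ and each certificate, choose $b_i$ by (7) with $a=f(X_i)$. At conflicting coordinates put $b_i=0$. The resulting vectors form $\mathcal B$, and $\log|\mathcal B|\le B$.

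**Upper bound.** Let $h$ be the true instance, and define

$$L_N(f)=\frac1N\sum_i\psi(f(X_i),h(X_i)),\qquad \xi=\max_{b\in\mathcal B}\Big|\frac1N\sum_i\big\{b_i(O_i)-\langle b_i,\pi(h(X_i))\rangle\big\}\Big|.$$

Taking $h'=h$ in the definition of $\hat L$ gives $\hat L(f)\ge L_N(f)-\xi-G/2$.

For the reverse inequality, fix any $h'$. Use the vector $b$ attached to the rounded pair $(h',h)$ and to the net element nearest to $f$. Summing (7) over the coordinates gives

$$\hat L(f)\le L_N(f)+\xi+\frac G2+\frac{2d}N+C\epsilon+\frac{C\Lambda}{N^2}.$$

Hoeffding's inequality, conditionally on the covariates, gives $\mathbb E\xi\le C\Lambda\sqrt{B/N}$. Symmetrization and the same maximal inequality give $\mathbb E\sup_f|L_N(f)-L(f)|\le C\epsilon+C\sqrt{B/N}$. This proves (3).

**The limit.** By (3) and Lemma 3, the limit superior of the minimax error is at most $G^*/2$.

Conversely, take $a$ and a twin that attain $G^*$. Use the two priors of Section B.2 on $d$ copies of the twin, with a uniform index. Fix $N$, and let $d\to\infty$ and $\delta\to0$. The total variation distance between the two laws of the data tends to zero. Meanwhile, the risk of the constant predictor $a$ converges in probability to $\psi(a,\nu^+)$ under one prior and to $\psi(a,\nu^-)$ under the other. So every estimator has worst-case expected error at least $G^*/2$. ∎

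## D Proofs of the corollaries

We use two facts.

**(F1)** Suppose that a Lipschitz function $\varphi$ of the state takes two values on the support of one member of a persistent pair. Then $\{\varphi\circ h:h\in\mathcal H\}$ fat-shatters the witnessing points with a fixed positive margin, for all small $\delta$. So if this class has finite dimension, then $\varphi$ is constant on each support.

**(F2)** Suppose that $\mathcal V$ fat-shatters arbitrarily large sets $S$ with margin $\beta$. Then there are $v^1<v^0$ such that, for all $d$ and $\delta$, the class $\mathcal V$ realizes every vector in $\{v^0,v^1\}^d$ to within $\delta$ on $d$ points of one of these sets.

Fact (F1) is immediate from the definition. For (F2), round the $2^{|S|}$ shattering functions with error at most $\delta<\beta/2$, and forbid pairs of values at distance at least $\beta$. There are no forbidden singletons, so no side of a box constructed in Lemma 1 contains a forbidden set. Hence no box contains two of the rounded functions. If no product of $d$ forbidden pairs is realized, we get $|S|\log2\le Cd\log^2(|S|/\delta)$. So such products occur for every $d$. The pigeonhole principle makes all the pairs equal, and compactness lets $\delta\to0$.

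### D.1 Proof of Corollary 1

(a) The model consists of the triples with $v\ge v_0$, $f\in\mathcal F$ and $v(g-f)\in\mathcal B$. Consider a twin. The quantities $\bar v=\mathbb Ev$ and $a=\mathbb E[vg]/\bar v$ are the same for both members.

By (F1), $f$ and $b=v(g-f)$ are constant on the support of each member $\nu$. Thus $a-f=b/\bar v$ and $g-f=b/v$. Jensen's inequality gives

$$\ell_Q(a,\nu)=\frac{b^2}{\bar v^2}\Big\{1-\bar v-2\bar v\,\mathbb E_\nu\frac{1-v}v\Big\}\le-\frac{b^2(1-\bar v)}{\bar v^2}\le0 .$$

So $V^*\le0$, and Theorem 1 applies.

(b) The model contains every map into the states $(v,1/(4v),0)$ with $v\in[1/4,1]$. On these states $\pi$ is affine in $v$, while $\psi(0,z)=(1-v)/(16v^2)$ is strictly convex. A two-point law of $v$ and the point mass at its mean form a twin with a nonzero gap.

(c) If $\mathcal V$ has finite dimension, then $v$ is constant on each member of a twin. In that case $\psi(a,\nu)=(1-v)(a^2v-2a\,\mathbb E_\nu[vg])$ is determined by $\pi\nu$, so $G^*=0$.

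Otherwise, take $v^0$ and $v^1$ from (F2), and fix one regression function. After passing to subsets, its values on the witnessing points converge to a constant $g$. By convexity of $\mathcal V$, the uniform law on $\{v^0,v^1\}$ and the point mass at the midpoint form a twin. Their values of $\psi$ differ by $\frac14(v^0-v^1)^2|a^2-2ag|$, which is positive for some $a$. ∎

### D.2 Proof of Corollary 2

Assume both conditions, and consider a twin. If $g$ is constant on one member, then it takes the same constant value on the other, because $v>0$ and the observation laws agree. The prediction $a=g$ then has nonpositive loss.

Otherwise, $\mathcal G$ shatters the witnessing points. By condition 1, $f$ equals a constant $f^\pm$ on each member. If $f^+=f^-$, we predict that value. If $f^+\ne f^-$, condition 2 forces $v$ to be constant on each member. Then $\ell_{01}(a,\nu^\pm)=(a-f^\pm)\sigma$, where the slope $\sigma$ is determined by the common observation law. Minimizing $a\sigma$ makes both losses nonpositive. Hence $V^*\le0$.

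Now suppose that condition 1 fails, and fix one weight function. After passing to subsets, its values on the shattered sets converge to a constant $v<1$. The uniform law on $(v,0,0)$ and $(v,1,1)$, paired with itself, is a twin of value $(1-v)/2>0$.

Finally, suppose that condition 2 fails. Keep at least half of each set, so that one comparator equals 1 on it and the other equals 0. By (F2), the pair in Example 1 is a twin. Its value is $c(w^1-w^0)/2>0$. ∎

### D.3 Proof of Corollary 3

Consider a twin of the union, with supports $Z^\pm$, and fix $\delta$. On $n$ witnessing points, some $\mathcal H_j$ realizes a fixed positive fraction of $(Z^+)^n$ to within $\delta$.

We claim that, for any $n'$ and all large $n$, it realizes all of $(Z^+)^{n'}$ on some $n'$ of these points. This is clear when $|Z^+|=1$. Otherwise, apply Lemma 1 with $Z^+$ as the only forbidden set. If the claim failed, the number of realized vectors would be at most

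$$e^{O(n'\log^2n)}\,(|Z^+|-1)^n=o(|Z^+|^n).$$

Repeat the argument for $Z^-$ on those $n'$ points. For every $d$ and $\delta$, this gives a pair $(j,j')$ such that $\mathcal H_j\cup\mathcal H_{j'}$ $\delta$-shatters $d$ copies of the twin. One pair $(j,j')$ recurs along a sequence with $d\to\infty$ and $\delta\to0$, so the twin is a twin of $\mathcal H_j\cup\mathcal H_{j'}$. The reverse inequality follows from inclusion. ∎

### D.4 Proof of Corollary 4

Put $w=(1-v)/v$. For a twin, let $\tilde{\mathbb E}_\pm$ denote expectation under the law proportional to $v\,d\nu^\pm$. Equality of the observation laws says exactly that $\bar w=\tilde{\mathbb E}_\pm w$ and $\bar g=\tilde{\mathbb E}_\pm g$ do not depend on the sign.

By (F1), the comparator is a constant $f^\pm$ on each member. With $m^\pm=\tilde{\mathbb E}_\pm[wg]/\bar w$,

$$\ell_Q(a,\nu^\pm)=\frac{\bar w}{1+\bar w}\big\{(a-m^\pm)^2-(f^\pm-m^\pm)^2\big\}.$$

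The value of the twin is therefore at most $\bar w(m^+-m^-)^2/\{4(1+\bar w)\}$, with equality when $f^\pm=m^\pm$.

Write $w=w_0+(w_1-w_0)u$ with $u\in[0,1]$, and let $\bar u$ be the common mean of $u$. The mean of $ug$ lies between $\max\{0,\bar u+\bar g-1\}$ and $\min\{\bar u,\bar g\}$. This interval has length at most $\min\{\bar u,1-\bar u\}$. So the value is at most

$$\frac{\min\{\bar w-w_0,\ w_1-\bar w\}^2}{4\bar w(1+\bar w)}.$$

This expression is largest at $\bar w=(w_0+w_1)/2$, where it equals the stated constant. The bound is attained when $u$ is a fair bit under both tilted laws, with $g=u$ under one and $g=1-u$ under the other. ∎
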